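# How often must a faithful *n*-of-*m* rule mention each input? A tight bound for sign-consistent rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold unit gives its inputs arbitrary real weights, whereas an *n*-of-*m* rule can only count. The rule can compensate by nesting and by mentioning inputs more than once. We determine how many mentions per input are needed, for uniformly distributed Boolean inputs and for rules in which no input occurs both plain and negated. For every fixed fidelity strictly between 1/2 and 1, the answer for the worst $k$-input unit is $\Theta((\pi/2)^{\alpha(k)})$, where $\alpha$ is the inverse Ackermann function. The upper bound is attained at nesting depth $\alpha(k)+2$. The lower bound holds at every depth and for every pattern of repetition. Its proof uses Gaussian vector fields to control subexpressions that share inputs. The same proof shows that a monotone AND/OR formula agreeing with majority on 51% of inputs needs $k(\log k)^{\Omega(1)}$ leaves.

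*Keywords:* Rule extraction; *n*-of-*m* expressions; Threshold units; Formula complexity; Inverse Ackermann function

## 1. Rule extraction with repeated terms

An extracted rule should agree with the network, and it should be simple enough to read. These aims compete even for one unit. Consider a unit with $\pm1$ inputs $A,\dots,E$, zero bias, and weights

$$\mathbf w=3\ \ 1\ \ 1\ \ 1\ \ 1.$$

We can describe its thresholded output by spelling out the large weight:

$$4\text{ of }(A,A,A,B,C,D,E).$$

We can also nest, and then no input is mentioned more than twice:

$$2\text{ of }[A,\ 1\text{ of }(B,C,D,E),\ 4\text{ of }(B,C,D,E)].$$

A rule that repeats an input thousands of times has merely written a weight in unary. The number of mentions therefore measures how far a rule has really dispensed with numbers.

Alexander and Mozer (1999) gave procedures for fitting *n*-of-*m* expressions, including a class of nested ones, to the weights of a unit. They contrasted their purely symbolic rules with Towell's more expressive rules, which retain numerical coefficients. They also observed that some units lie far from all their templates. This raises a question about the language itself. Can every unit be described faithfully by a nested *n*-of-*m* rule that mentions each input a bounded number of times?

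We answer this question for rules that use each input in a single logical sense, as their templates do. No fixed number of mentions suffices. The necessary number grows extremely slowly, and we determine it up to a constant factor.

## 2. A mention-based measure of rule complexity

A *unit* is a function $f(x)=\operatorname{sign}(\mathbf w\cdot x+w_0)$ on $\{-1,+1\}^k$, with $\operatorname{sign}(0)=+1$ and $+1$ read as true. An *expression* is an input, a negated input, or a *gate* "$n$ of $(g_1,\dots,g_m)$", where $1\le n\le m$ and the $g_j$ are expressions. The gate is true when at least $n$ of its terms are true. We also allow the two constant expressions. A constant inside a gate can always be removed by adjusting $n$.

The *depth* of an expression is the largest number of gates on a path. An expression is *read-$r$* if each input occurs at most $r$ times. It is *sign-consistent* if no input occurs both plain and negated. Its *fidelity* to $f$ is the probability that it agrees with $f$ on a uniformly random input.

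Let $A_1(n)=2^n$, and let $A_{j+1}(n)$ be the result of applying $A_j$ to 1 a total of $n$ times. Define

$$\alpha(k)=\min\{j\ge1:A_j(3)\ge k\},\qquad \theta=\sqrt{2/\pi}.$$

The first values of $A_j(3)$ are 8, 16, 65536, and a tower of 65536 twos. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.** *Let $0<\varepsilon<1/2$. Every $k$-input unit has a sign-consistent read-$r$ expression of depth at most $\alpha(k)+2$ and fidelity at least $1-\varepsilon$, with*

$$r\le 2^{O(\log^3(1/\varepsilon))}\,(\pi/2)^{\alpha(k)}.$$

*Each input that occurs has the sense given by the sign of its weight.*

**Theorem 2.** *For every $k$ there is a $k$-input unit to which every sign-consistent read-$r$ expression, of any depth, has fidelity at most*

$$\tfrac12+C\sqrt r\,(2/\pi)^{\alpha(k)/2}.$$

*If also $r\le2^{\alpha(k)}$ and the depth is at most $\alpha(k)-4$, the fidelity is at most $\frac12+C\,2^{-\alpha(k)/2}$.*

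Thus 51% fidelity and 99% fidelity both require $\Theta((\pi/2)^{\alpha(k)})$ mentions in the worst case. At that number of mentions, the depth in Theorem 1 is optimal up to an additive constant.

The lower-bound method also applies to ordinary Boolean formulas.

**Theorem 3.** *There is $c>0$ such that, for large $k$, every formula of AND and OR gates without negations that has fidelity at least $0.51$ to the majority of $k$ inputs contains at least $k(\log k)^c$ input occurrences.*

The proofs are in Appendix A.

## 3. The method in detail

The rule in Theorem 1 is built in three stages. We find weights with a margin, arrange the inputs in a tree of majorities, and take a vote among randomly thinned copies of that tree.

### 3.1. Establishing a margin

**Lemma 1.** *For $0<\varepsilon<1/2$ there is $\kappa=2^{-O(\log^3(1/\varepsilon))}$ such that every unit $f$ has an affine function $F(x)=b+u\cdot x$ with*

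$$b^2+\|u\|^2\le\kappa^{-2},\qquad \Pr[fF<1/2]\le\varepsilon.$$

*Each nonzero $u_i$ has the sign of the corresponding weight of $f$.*

Put $a_i=\kappa|u_i|$, so that $\sum a_i^2\le1$. After negating inputs as needed, $\kappa F=\kappa b+a\cdot x$.

### 3.2. Grouping the inputs

We use *levels* $3,\dots,\ell_{\max}$, where $\ell_{\max}=3+\lceil\log_3k\rceil$. An item at level $\ell$ has *size* $3^{3-\ell}$.

The levels can be arranged in a tree with root 3 and height at most $\alpha(k)$, in which children exceed their parents and level $\ell$ has at most $2^\ell$ children (Appendix A.1). Given this tree, proceed as follows.

1. Place input $i$ at the largest level $\ell_i$ whose size is at least $a_i^2$.
2. Visit the levels $\ell$ from $\ell_{\max}$ down to 4. If $\ell'$ is the parent of $\ell$, add fair coins until the number of items at level $\ell$ is a multiple of $3^{\ell-\ell'}$. Divide the items into groups of that many. The majority of each group becomes an item at level $\ell'$.
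3. At most 28 items reach level 3. Add coins to make 29, and take their majority.

The result has depth at most $D=\alpha(k)+1$. Let $h_i$ be the depth of input $i$. The reciprocal of the product of the fan-ins above it is

$$\nu_i=3^{3-\ell_i}/29\ge a_i^2/36.$$

### 3.3. Thinning and voting

For odd $m$, put $\theta_m=\sqrt m\,\mathbb E[x_1\mathrm{Maj}_m(x)]$. It is standard that $\theta_m\ge\theta$ (O'Donnell, 2014). Fix $0<\sigma\le1/3$.

4. Independently, keep each $m$-input majority with probability $\theta/\theta_m$, and keep input $i$ with probability $\sigma\theta^{D-h_i}a_i/(6\sqrt{\nu_i})$. Replace whatever is not kept by a fair coin, and toss all the coins.

This gives a random read-once expression $G$ whose mean is nearly linear.

**Lemma 2.** *With $\gamma=\sigma\theta^D/6$, we have $\mathbb E_G\,G(x)=\gamma\,(a\cdot x+e(x))$, where $\mathbb E_x\,e(x)^2\le900\sigma^4$.*

5. Draw independent copies $G_1,\dots,G_r$. The final rule is true when their average is at least $-\gamma\kappa b$.

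The last step is one *n*-of-*m* gate, or a constant. The signal has order $\theta^D$, so order $\theta^{-2D}$ copies suffice.

### 3.4. Why no other arrangement does better

This construction repeats inputs only through the top gate. A general expression can repeat them anywhere. It might use correlated subexpressions to repair the information lost at each threshold, or to imitate weights. Theorem 2 must exclude all such arrangements.

In a read-once expression, the influence of an input is a product of probabilities along a path. This fails once inputs are shared. The usual estimates for shared inputs lose a factor depending on $r$ at each level, while each level gains only a factor $2/\pi$.

Our proof gives each input a Gaussian switching time, so that gates become order statistics. Weighted influence then becomes the flux of a vector field through the boundary of the rule, which is bounded through the field's divergence. We combine the fields of overlapping subexpressions by their *coordinatewise maximum*. At each point, only one occurrence of each input then contributes to the derivative, and the factor depending on $r$ disappears.

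We next show that the top part of any expression can exploit subexpressions at only boundedly many scales of weight. Finally, we choose weights for which almost all the squared weight is reached only after $\alpha(k)-O(1)$ such stages.

## 4. Related work

### 4.1. Alexander and Mozer; Towell and Shavlik

Towell and Shavlik (1993) extract *n*-of-*m* conditions by clustering weights. Alexander and Mozer (1999) find the nearest template in Euclidean distance, and show that the signs of the weights determine the senses of its terms. Odense and d'Avila Garcez (2020) study the trade-off between rule complexity and error experimentally. Our theorems concern the best fidelity that the language permits, whichever extraction procedure is used.

### 4.2. Servedio; De, Diakonikolas, Feldman and Servedio

At depth one, mentions are integer weights. For small fixed $\varepsilon$, the necessary and sufficient number is then $\Theta(\sqrt k)$ (Servedio, 2007). De et al. (2014) improved the dependence on $\varepsilon$. Lemma 1 is a short consequence of their robust form of Chow's theorem. Margin representations of this kind go back to O'Donnell and Servedio (2011). We know of no published lower bound that grows with $k$ for approximation at unrestricted depth.

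### 4.3. Other research

Benjamini et al. (1999) bound the correlation of monotone functions with a single majority. Beimel and Weinreb (2006) and Chen et al. (2017) study exact monotone simulation of weighted gates. Boppana (1989) bounds amplification by read-once AND/OR formulas. With repetition, Khrapchenko's (1971) bound on total influence gives a linear lower bound in the setting of Theorem 3.

Several ingredients have earlier sources.

- The loss of $2/\pi$ per layer of medians of independent data appears in Rousseeuw and Bassett (1990).
- The level tree adapts ideas from unbounded search and range queries (Bentley and Yao, 1976; Alon and Schieber, 1987).
- The hard weights follow the rapidly growing block constructions of Banach space theory (Tzafriri, 1979; Schlumprecht, 1991). Ackermann growth arises there in Bellenot (1984) and Johnson and Naor (2010).
- The Gaussian change of variables is the finite-dimensional case of Ramer (1974).
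- Families of functions with bounded overlap are studied by Gavinsky et al. (2015).

## 5. Conclusion and future directions

Nesting reduces the repetition needed to describe a unit from order $\sqrt k$ to order $(\pi/2)^{\alpha(k)}$. Among sign-consistent rules, a single vote over read-once expressions is optimal in the worst case, up to a constant factor.

The results are asymptotic, their constants are large, and they concern one thresholded unit under uniform inputs. The main remaining question is whether using an input in both senses helps. Our lower bound relies on monotonicity and does not cover that case. The optimal dependence on $\varepsilon$ also remains open.

## Appendix A

### A.1. Theorem 1

**Proof of Lemma 1.** We use Theorem 7 of De et al. (2014, arXiv version). Let $f$ be a unit and let $g$ take values in $[-1,1]$. The theorem states that if their Fourier coefficients of degree at most one are within Euclidean distance $\kappa$, then

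$$\mathbb E|f-g|\le2^{-\Omega(\log^{1/3}(1/\kappa))}.$$

Choose $\kappa$ to make this at most $\varepsilon/2$.

Let $\chi$ be the convex function that vanishes on $[1,\infty)$ and satisfies $-\chi'(z)=\min(1,1-z)$ for $z\le1$. Let $F$ minimize

$$\mathbb E\chi(fF)+\tfrac12\kappa^2\,\mathbb EF^2$$

over affine functions. Comparison with $F=0$ gives $\mathbb EF^2\le\kappa^{-2}$.

Put $h=-\chi'(fF)\in[0,1]$. Stationarity says that the affine part of $hf$ is $\kappa^2F$, which has norm at most $\kappa$. The cited theorem with $g=f(1-h)$ gives $\mathbb Eh\le\varepsilon/2$. Since $h>1/2$ wherever $fF<1/2$, the probability bound follows.

Suppose $f$ is nondecreasing in $x_i$ and $u_i<0$. Replace $u_i$ by zero, and consider a pair of inputs differing in $x_i$. If $f$ is constant on the pair, the loss does not increase, by convexity. Otherwise $fF$ increases at both points. The quadratic term strictly decreases, contradicting minimality. The other sign is symmetric. ∎

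**The level tree.** We claim that for $j,h\ge1$ the integers in $[h,A_j(h))$ carry a tree with root $h$ and height at most $j$, in which children exceed parents and each $\ell$ has at most $2^\ell$ children.

For $j=1$ use a star. For $j>1$, put $z_0=h+1$ and $z_{s+1}=A_{j-1}(z_s)$. Attach to $h$ the trees on $[z_s,z_{s+1})$ for $0\le s<h$. Since $z_h\ge A_j(h)$, deleting the surplus vertices proves the claim. As $\ell_{\max}<A_{\alpha(k)}(3)$, the tree of Section 3.2 exists.

The inputs have total size at most $3\sum a_i^2+k3^{3-\ell_{\max}}\le4$. Grouping preserves total size. Padding adds at most $\sum_{\ell\ge3}2^\ell3^{3-\ell}=24$. This justifies the bound of 28 in step 3.

**Proof of Lemma 2.** Let $\bar G_v(x)$ be the value of node $v$, averaged over thinning and coins. For uniform $x$, the averaged children of a gate are independent and have mean zero. The Fourier expansion of majority gives

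$$\bar G_v=\frac{\theta}{\sqrt m}\sum_u\bar G_u+\text{terms that are products of at least three children}.$$

The product terms are orthogonal to the first sum and have no linear part. Their total squared norm is at most $(\max_u\mathbb E\bar G_u^2)^3$.

Hence the linear part of a node at depth $D-s$ has squared norm at most $\sigma^2\theta^{2s}$. The largest squared norm $n_s$ of a nonlinear part at that depth satisfies

$$n_0=0,\qquad n_{s+1}\le\theta^2n_s+(\sigma^2\theta^{2s}+n_s)^3.$$

Since $22\sigma^4\le1$, induction gives

$$n_s\theta^{-2s}\le8\sigma^6\sum_{j\ge0}\theta^{4j-2}<22\sigma^6.$$

At the root, the coefficient of $x_i$ is $\theta^{h_i}\sqrt{\nu_i}$ times its probability of being kept, which equals $\gamma a_i$. Finally, $n_D/\gamma^2\le900\sigma^4$. ∎

**The vote.** The rule in step 5 is the sign of $\kappa F(x)+e(x)+Z$, where the sampling error $Z$ has conditional mean zero and variance at most $1/(\gamma^2r)$. Its expected error rate is therefore at most

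$$\varepsilon+\frac4{\kappa^2}\left(900\sigma^4+\frac1{\gamma^2r}\right).$$

Take $\sigma^4=\varepsilon\kappa^2/7200$ and $r=\lceil8/(\varepsilon\kappa^2\gamma^2)\rceil$. Some outcome then has error at most $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 1. ∎

### A.2. Theorem 2

#### A.2.1. Conventions

Put $d=\alpha(k)-4$ and $R=2^{d+4}$. We may assume that $d$ exceeds a suitable absolute constant and that $r\le R$, since the theorem is otherwise trivial. Set

$$\eta=4^{-d},\qquad\delta=\eta^2,\qquad L=2/\delta,\qquad B=\lceil\exp(\eta^{-35})\rceil,$$

$$\varepsilon_d=1/B,\qquad\varepsilon_{j-1}=\varepsilon_j^{30},\qquad T=1/\varepsilon_0.$$

Note that $T\le2^{2^{O(d)}}$.

Through Section A.2.6, expressions are read-$R$, contain no negations or constants, and take values in $\{0,1\}$. The inputs are independent and may be biased. Input $i$ has a weight $a_i>0$.

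The *mass* $\mu(v)$ of a subexpression is the sum of $a_i^2$ over its input occurrences, counted with multiplicity. Subexpressions are *disjoint* if they share no occurrence. Disjoint subexpressions may still share inputs.

Suppose that each of a set of independent variables is an argument of at most $R$ of the functions $Y_u$. Then

$$\operatorname{Var}\sum_uY_u\le R\sum_u\operatorname{Var}Y_u.\tag{1}$$

Indeed, each nonconstant component of the Hoeffding decomposition receives at most $R$ contributions, and Cauchy–Schwarz applies.

Call a subexpression *balanced* if its probability of being true lies in $[\delta,1-\delta]$, and *lopsided* otherwise.

**Lemma 3.** *Let $S$ count the true members of a family of disjoint subexpressions, of which $N\ge1$ are balanced. For every integer $s$,*

$$\Pr[S=s]\le\min\left\{1-\delta,\ \sqrt{2R/(\delta N)}\right\}.$$

*Proof.* We use Harris's (1960) inequality: increasing functions of independent variables have nonnegative covariance. Let $u$ be a balanced member with probability $p$, and put $S'=S-u$. Then

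$$\Pr[S=s]\le(1-p)\Pr[S'\ge s]+p\Pr[S'\le s-1]\le1-\delta.$$

Let $h(z)$ be $z-s$ truncated to $[-1,1]$. Harris's inequality also gives

$$\operatorname{Cov}(h(S),u)\ge p(1-p)\,\mathbb E[h(S'+1)-h(S')]\ge p(1-p)\Pr[S=s].$$

Sum over the balanced members, whose variances total some $V\ge\delta N/2$. By (1), the left sides sum to at most $\sqrt{RV}$. ∎

#### A.2.2. Switching times and flux

Let $t_i$ be independent Gaussians with variances $a_i^{-2}$, *arbitrary* means $\bar t_i$, and densities $\rho_i$. Input $i$ is true when $t_i\le0$.

For an *n*-of-*m* gate $v$, let $t_v$ be the $n$th smallest time among its children. Then $v$ is true exactly when $t_v\le0$. Adding a constant to all input times adds it to $t_v$. Near almost every point, $t_v$ equals a single coordinate $t_{i(v)}$.

A *field* is a Lipschitz function $\xi=(\xi_i)$ of the times, with $0\le\xi_i\le1$. Its *divergence* is

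$$W_\xi=\sum_i\big[a_i^2(t_i-\bar t_i)\xi_i-\partial_i\xi_i\big].$$

An input is *pivotal* for a Boolean function if changing that input changes the value. For an increasing Boolean function $g$, define the *flux*

$$\mathrm{Fl}(\xi,g)=-\mathbb E[gW_\xi]=\sum_i\rho_i(0)\,\mathbb E\big[\xi_i\,\mathbf 1\{i\text{ pivotal for }g\}\mid t_i=0\big].\tag{2}$$

The second equality is integration by parts in each $t_i$. Formula (2) gives three properties.

- **(F1)** Flux is nonnegative, increasing in $\xi$, and linear in each argument.
- **(F2)** If $g$ is an increasing function of increasing Boolean functions $g_j$, then $\mathrm{Fl}(\xi,g)\le\sum_j\mathrm{Fl}(\xi,g_j)$.
- **(F3)** $|\mathrm{Fl}(\xi,g)-\mathrm{Fl}(\xi,g')|\le\|W_\xi\|_2\Pr[g\ne g']^{1/2}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. For a standard normal $Z$ and any indicator $g$ of probability $p$, we have $\mathbb E[gZ]\le I(p)$.

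When discussing $v$, write $\mathbf 1$ for the field equal to one on its inputs and zero elsewhere. Let $H_v(z)=\Pr[t_v\le z]$. Differentiating this polynomial in the input probabilities gives $H_v'(0)=\mathrm{Fl}(\mathbf 1,v)$. The variable $W_{\mathbf 1}$ is a centered Gaussian with variance at most $\mu(v)$. Since the means are arbitrary, translation gives

$$H_v'(z)\le\sqrt{\mu(v)}\,I(H_v(z))\le\sqrt{\mu(v)}\quad\text{for all }z.\tag{3}$$

#### A.2.3. Covers

A *cover inside $v$* is a finite forest. Its terminal nodes are input occurrences in $v$. Every other node, called a *cutoff*, consists of a subexpression $w$ of $v$ and a function $\psi_w:\mathbb R\to[0,1]$ with Lipschitz constant at most $\beta_w=L\sqrt{\mu(w)}$. We require the following.

- The roots are disjoint. The children of a cutoff $w$ are disjoint and lie within $w$.
- A cutoff that is a child of $w$ has mass at most $\mu(w)/B$.
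- No path contains more than $d+1$ cutoffs.

For a node $o$, let $\Pi_o$ be the product of $\psi_w(t_w)$ over the cutoffs strictly above it. The field of the cover is

$$\xi_i=\max\{\Pi_o:o\text{ is a terminal occurrence of input }i\},$$

with an empty maximum equal to zero. Put $U_w=\Pi_w|\psi_w'(t_w)|$. The *cost* of the cover is the random variable

$$\Gamma=\sum_{o\text{ terminal}}a_o^2\,\Pi_o^2+\sum_{w\text{ cutoff}}U_w^2,$$

where $a_o$ is the weight of the input at $o$. The *deficit* of the cover is $\mathrm{Fl}(\mathbf 1-\xi,v)$.

Since $\sum_w\beta_w^2\le(d+1)L^2\mu(v)$, both $\sum_w\beta_w^2$ and $\Gamma$ are at most $\eta^{-5}\mu(v)$.

The *trivial cover* consists of all occurrences and no cutoffs. It has cost $\mu(v)$ and deficit zero.

Placing a cutoff $\psi(t_v)$ above a cover changes its cost to $\psi(t_v)^2\Gamma+\psi'(t_v)^2$. If $\psi(0)=1$, the deficit is unchanged, because $t_v=0$ whenever $t_i=0$ and $i$ is pivotal for $v$.

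Rescaling the weights and times lets us assume $\mu(v)=1$. Costs scale as $\mu(v)$ and fluxes as $\sqrt{\mu(v)}$.

**Lemma 4.** *Let $\mu(v)=1$, and consider a cover inside $v$.*

*(a) We have $\mathbb EW_\xi^2\le\mathbb E\Gamma+\eta$.*

*(b) Suppose the cover is a union of covers inside disjoint subexpressions. Suppose each of these subexpressions either has mass at most $1/B$ or is a single occurrence with the trivial cover. If $\mathbb E\Gamma\le c\le2$, then*

$$\operatorname{Var}\Gamma\le R\eta^{-10}/B,\qquad\mathrm{Fl}(\xi,v)\le\sqrt{c+\eta}\;I(\Pr[v=1])+\eta^6.$$

*Proof.* Write $W=W_\xi$, and let $J=(\partial_j\xi_i)$ be the Jacobian.

*Traces.* Work at a point where all the functions involved are differentiable. For each input $i$, choose an occurrence attaining the maximum in $\xi_i$. Let $P(i)$ be the path of cutoffs above it, empty if there is no such occurrence. The gradient of the maximum equals that of the chosen product, so

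$$|J_{ij}|\le\sum_{w\in P(i):\,i(w)=j}U_w.$$

Consequently $|\operatorname{tr}J^n|$ is at most the sum of $U_{w_1}\cdots U_{w_n}$ over sequences satisfying $w_{s+1}\in P(i(w_s))$ cyclically. We have $U_w\le\beta_w$, and the numbers $\beta_w$ fall by a factor of at least $\sqrt B$ at each step down a path.

For $n=2$ the admissible pairs form a symmetric relation. Each $w$ has at most one partner $w'$ with $B^{-1/4}<\beta_{w'}/\beta_w<B^{1/4}$, because all its partners lie on one path. These pairs contribute at most $\sum U_w^2$, by the arithmetic–geometric mean inequality. Charging each other pair to its member with larger $\beta$ bounds their contribution by $4B^{-1/4}\sum\beta_w^2\le\eta/2$. Therefore

$$Q:=\sum_ia_i^2\xi_i^2+\operatorname{tr}J^2\quad\text{satisfies}\quad|Q|\le\Gamma+\eta/2.\tag{4}$$

For $n\ge3$, rotate each sequence so that it starts at a member $w$ with largest $\beta_w$. On any path, the values of $\beta$ not exceeding $\beta_w$ sum to at most $2\beta_w$. With $\beta_*=\max\beta_w$, this gives

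$$|\operatorname{tr}J^n|\le n\sum_w\beta_w(2\beta_w)^{n-1}\le2n\eta^{-5}(2\beta_*)^{n-2}.\tag{5}$$

*Change of variables.* For small real $\lambda$, the map $t\mapsto t+\lambda\xi(t)$ is a bi-Lipschitz bijection with positive Jacobian determinant. Thus

$$\mathbb E\Big[\det(\mathrm{Id}+\lambda J)\exp\Big(-\lambda\sum_ia_i^2(t_i-\bar t_i)\xi_i-\frac{\lambda^2}2\sum_ia_i^2\xi_i^2\Big)\Big]=1.$$

The left side is entire in $\lambda$, since $\xi$ and $J$ are bounded. The identity therefore holds for complex $\lambda$. Expanding the logarithm of the determinant and using (5), we obtain, for $4\beta_*|\lambda|\le1$,

$$\mathbb E\exp\big(-\lambda W-\lambda^2Q/2+\Delta(\lambda)\big)=1,\qquad|\Delta(\lambda)|\le8\eta^{-5}\beta_*|\lambda|^3.\tag{6}$$

The coefficient of $\lambda^2$ gives $\mathbb EW^2=\mathbb EQ$. With (4), this proves (a).

*Gaussian comparison.* In (b), $\Gamma$ is a sum of costs $\Gamma_u$, each depending only on the inputs of $u$. Each nonconstant one satisfies $0\le\Gamma_u\le\eta^{-5}\mu(u)$ with $\mu(u)\le1/B$. So (1) gives the variance bound.

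Put $c'=c+\eta$. By (4) and Chebyshev's inequality, $\Pr[Q>c']\le4R\eta^{-12}/B$. Let $Z$ be an independent standard normal variable, and set

$$W'=W+\sqrt{(c'-Q)_+}\;Z.$$

Now $\beta_*\le L/\sqrt B$. For real $|y|\le\eta^{-14}$, apply (6) at $\lambda=-\mathrm iy$ to obtain

$$\big|\mathbb Ee^{\mathrm iyW'}-e^{-c'y^2/2}\big|\le e^{y^2\eta^{-5}}\Big(y^2\eta^{-5}\Pr[Q>c']+16\eta^{-5}\beta_*|y|^3\Big)\le y^2B^{-1/3}.$$

We use Esseen's smoothing inequality (Feller, 1971, Section XVI.3). For any $Y>0$, the distance between two distribution functions is at most

$$\frac1\pi\int_{-Y}^Y\frac{|\text{difference of characteristic functions}|}{|y|}\,dy+\frac{24M}{\pi Y},$$

where $M$ bounds the density of the second. Take $Y=\eta^{-14}$. Since $c'\ge\eta$, the distribution function of $W'$ is within $\eta^{13}$ of that of $N(0,c')$.

Also $\mathbb EW'^2\le3c'$. Integrating the difference of the distribution functions, with Chebyshev's inequality in the tails, bounds the Wasserstein-1 distance by $C\eta^{13/2}\le\eta^6$. Couple $W'$ to a $N(0,c')$ variable at that expected distance. Since $\mathrm{Fl}(\xi,v)=-\mathbb E[vW']$, the flux bound follows. ∎

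#### A.2.4. The factor $2/\pi$

**Lemma 5.** *Let $\mu(v)=1$, and let $p$ be the point of $[\delta,1-\delta]$ nearest to $\Pr[v=1]$. Suppose $H_v'\le\sqrt c\,I(H_v)+e$ everywhere, where $c\le3$ and $0\le e\le1$. Then there is an $L$-Lipschitz function $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and*

$$\mathbb E\big[c\,\psi(t_v)^2+\psi'(t_v)^2\big]\le c\left(\frac{I(p)^2}{p(1-p)}+2\delta\right)+3L^2e.$$

*Moreover, $I(p)^2\le\theta^2p(1-p)$.*

*Proof.* Define

$$\Psi(y)=\frac{I(p)\,y}{p\,I(y)}\quad(y\le p),\qquad\Psi(y)=\frac{I(p)(1-y)}{(1-p)I(y)}\quad(y\ge p).$$

Concavity of $I$ gives $-I/(1-y)\le I'\le I/y$. Hence $\Psi\le\Psi(p)=1$, and $|\Psi'|\le L$ on $[\delta,1-\delta]$.

Put $h=\Psi\circ\Phi$ and $z=\Phi^{-1}(p)$. On either side of $z$ we have $(h'\varphi)'=h\varphi$. Integration by parts gives

$$\int_0^1(\Psi^2+I^2\Psi'^2)=\varphi(z)\big[h'(z-)-h'(z+)\big]=\frac{I(p)^2}{p(1-p)}.$$

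Make $\Psi$ constant on each side outside $[\delta,1-\delta]$, keeping it continuous. This adds at most $2\delta$ to the integral.

Set $\psi=\Psi\circ H_v$. Then $\psi(0)=1$, and $\psi$ is $L$-Lipschit by (3). Since $H_v(t_v)$ is uniform on $[0,1]$, the hypothesis on $H_v'$ gives the stated estimate.

Finally, comparing the Gaussian measure of a centered square with that of its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. This is the last assertion. ∎

If $v$ is lopsided, apply Lemma 5 with $c=1$ and $e=0$, as (3) permits, and place the resulting cutoff above the trivial cover. Since $I(\delta)^2/\delta=O(\delta\log(1/\delta))$, we obtain

$$\text{every lopsided }v\text{ has a cover with one cutoff, deficit zero, and }\mathbb E\Gamma\le\eta\,\mu(v).\tag{7}$$

#### A.2.5. The main induction

A family of disjoint proper subexpressions of $v$ is *regular* if their masses lie in a union of at most $T$ intervals of the form $[z,2z)$.

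Set $b_0(v)=\mu(v)$, and set $b_j(v)=\mu(v)$ if $v$ is a single occurrence. For a gate and $j\ge1$, set

$$b_j(v)=\theta^2\max_{\mathcal S\text{ regular}}\ \sum_{u\in\mathcal S}b_{j-1}(u)+2\eta\,\mu(v).$$

These numbers are at most $\mu(v)$, and they do not depend on the means.

**Lemma 6.** *For $0\le j\le d$, every $v$, and every choice of means, there is a cover inside $v$ with at most $j+1$ cutoffs on any path, expected cost at most $b_j(v)$, and deficit at most $\varepsilon_j\sqrt{\mu(v)}$.*

*Proof.* The trivial cover handles $j=0$ and single occurrences. Let $v$ be a gate with $\mu(v)=1$. Write $\varepsilon=\varepsilon_j$, $\varepsilon'=\varepsilon^{30}$ and $K=\varepsilon^{-5}$. Note that $2R/\delta^2\le B\le1/\varepsilon$.

*Step 1: choosing the cover.* Call a subexpression *heavy* if its mass exceeds $1/B$. Any disjoint family of heavy subexpressions has fewer than $B$ members.

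The non-heavy children of a heavy gate $w$ are its *side terms*. Let $S_w$ count its true side terms, and let $N_w$ count its balanced side terms. Call $w$ *active* if $N_w\ge1$. Call an active gate *retained* if it is among the first $K$ active gates on its path from $v$. There are at most $KB$ retained gates.

Let $\mathcal S$ consist of the heavy single occurrences, together with the balanced side terms $u$ of retained gates $w$ that satisfy

$$\varepsilon'^2\le N_w\,\mu(u)\le\varepsilon'^{-2}.\tag{8}$$

Their masses lie in at most $KB(4\log_2(1/\varepsilon')+1)+\log_2B+1\le T$ intervals $[z,2z)$. So $\mathcal S$ is regular.

Take the union of the inductive covers of the members of $\mathcal S$ and the covers (7) of all lopsided side terms. Its field $\xi$ and cost $\Gamma$ meet the hypotheses of Lemma 4(b), with

$$\mathbb E\Gamma\le c_0+\eta,\qquad c_0=\max_{\mathcal S'\text{ regular}}\ \sum_{u\in\mathcal S'}b_{j-1}(u)\le1.$$

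*Step 2: bounding the deficit.* Put $\zeta=\mathbf 1-\xi$. Lemma 4(a) gives $\|W_\zeta\|_2\le3$. Since $\xi$ dominates the field of each constituent cover, $\zeta$ has zero flux through every lopsided side term and every heavy occurrence. Its flux through $u\in\mathcal S$ is at most $\varepsilon'\sqrt{\mu(u)}$.

Form $v'$ by replacing each topmost unretained active gate by false. Fewer than $B$ gates are replaced. If $v\ne v'$, then the two expressions differ at every node on the path to some replaced gate.

Of the $K$ active gates above that gate, at least $K-B$ have only one heavy child. Each such gate $w$, with threshold $n$, must have $S_w=n-1$. By Lemma 3, each of these conditions fails with probability at least $\delta$. They involve disjoint side terms. Applying (1) and Chebyshev's inequality to the number of failures, and summing over the replaced gates, gives

$$\Pr[v\ne v']\le\frac{BR}{\delta^2(K-B)}\le2\varepsilon^3.\tag{9}$$

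The function $v'$ is an increasing function of the heavy occurrences, the lopsided side terms, and the indicators $\mathbf 1\{S_w\ge s\}$, where $w$ is retained, $n$ is its threshold, and $n-B<s\le n$. There are at most $KB^2\le\varepsilon^{-7}$ such indicators.

Fix one of them, and write $N=N_w$. We first claim that

$$\sum_{u\text{ side term of }w}\mathrm{Fl}(\zeta,u)\le3\varepsilon'\sqrt N.\tag{10}$$

The members of $\mathcal S$ contribute at most $\varepsilon'\sqrt N$, by Cauchy–Schwarz. Every other balanced term has flux at most $\sqrt{\mu(u)}$, by (3). For a term below the range (8), this is at most $\varepsilon'/\sqrt N$. For a term above that range, it is at most $\varepsilon'\sqrt N\mu(u)$. Summing proves (10).

By linearity, the left side of (10) equals $\sum_{s'}\mathrm{Fl}(\zeta,\mathbf 1\{S_w\ge s'\})$. So among the $\lceil\varepsilon^{20}\sqrt N\rceil$ consecutive thresholds starting at $s$, some threshold has flux at most $3\varepsilon^{10}$. By Lemma 3, its indicator differs from that at $s$ with probability at most $\varepsilon^{20}\sqrt{2R/\delta}\le\varepsilon^{19}$. Thus (F3) gives

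$$\mathrm{Fl}(\zeta,\mathbf 1\{S_w\ge s\})\le3\varepsilon^{10}+3\varepsilon^{19/2}\le\varepsilon^9.$$

Combining this with (F2), (F3) and (9),

$$\mathrm{Fl}(\zeta,v)\le\varepsilon^2+3\sqrt{2\varepsilon^3}\le\varepsilon.$$

*Step 3: adding the top cutoff.* Put $c'=c_0+2\eta$. Lemma 4(b) and Step 2 give

$$H_v'(0)=\mathrm{Fl}(\xi,v)+\mathrm{Fl}(\zeta,v)\le\sqrt{c'}\,I(H_v(0))+2\eta^6.$$

The cover depends on the means, but $c'$ does not. Applying Steps 1 and 2 to every common translate of the means therefore proves $H_v'\le\sqrt{c'}\,I(H_v)+2\eta^6$ everywhere.

Return to the original means, and place the cutoff from Lemma 5 above the cover of Step 1. The deficit is unchanged. The new expected cost is at most

$$\mathbb E\big[c'\psi(t_v)^2+\psi'(t_v)^2\big]+\sqrt{\operatorname{Var}\Gamma}\le\theta^2(c_0+2\eta)+C\eta^2\le\theta^2c_0+2\eta=b_j(v).\qquad∎$$

#### A.2.6. The hard weights

For a nonnegative vector $\nu$, define $s_j(v;\nu)=\nu_i$ when $v$ is an occurrence of input $i$. For a gate, define

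$$s_0(v;\nu)=0,\qquad s_j(v;\nu)=\max_{\mathcal S\text{ regular}}\ \sum_{u\in\mathcal S}s_{j-1}(u;\nu).$$

Regularity still refers to the masses $\mu$. The quantity $s_j$ is subadditive in $\nu$, and is at most the sum of $\nu$ over the occurrences in $v$.

Write $a^2=(a_i^2)$. Since $6\theta^2+2\le6$, induction gives

$$b_j(v)\le(\theta^{2j}+6\eta)\,\mu(v)+s_j(v;a^2).\tag{11}$$

The same induction shows that the term $\theta^{2j}$ can be omitted when $v$ has depth at most $j$.

**Lemma 7.** *For $j\ge0$ and every integer $q\ge TR$, there are an integer $E_j(q)$ with $E_j(q)^{18}\le A_{j+1}(q^3)$ and a probability vector $P^{j,q}$ with entries in $[1/E_j(q),1/q]$, having the following property. Suppose the restriction $\nu$ of $a^2$ to some set of inputs equals $\omega P^{j,q}$. Then every read-$R$ expression $v$ satisfies*

$$s_j(v;\nu)\le(\omega+\mu(v))/q.$$

*Proof.* For $j=0$, take the uniform vector of length $q$ and $E_0(q)=q$.

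For $j\ge1$, put

$$M=q^2,\qquad q_1=q,\qquad e_h=E_{j-1}(q_h),\qquad q_{h+1}=e_h^6.$$

Concatenate the $M$ blocks $P^{j-1,q_h}/M$, and put $E_j(q)=Me_M$. The bounds on the entries hold, and they settle the case of a single occurrence.

Let $v$ be a gate. Divide a regular family into at most $T$ classes, each with masses in some interval $[z,2z)$. Fix a class, and let $h$ be the first block with an input occurring in it. If there is no such block, the class contributes nothing. Otherwise $2z>\omega/(Me_h)$, so every member $u$ satisfies $\omega/M\le2e_h\mu(u)$.

Block $h$ contributes at most $R\omega/M$ to the whole class. By induction, a later block $h'$ contributes to a member $u$ at most

$$\frac{\omega/M+\mu(u)}{q_{h'}}\le\frac{3e_h\mu(u)}{e_h^6}\le\frac{\mu(u)}{M^2}.$$

Summing over blocks, members and classes gives at most $T(R\omega+\mu(v))/M\le(\omega+\mu(v))/q$.

It remains to bound $E_j(q)$. For $j=0$ we have $q^{18}\le2^{q^3}$. For $j\ge1$, induction gives $q_{h+1}^3\le A_j(q_h^3)$. Also $E_j(q)\le q_{M+1}$ and $q^3\le A_{j+1}(q)$. Hence

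$$E_j(q)^{18}\le A_j(q_{M+1}^3)\le A_{j+1}(q+M+1)\le A_{j+1}(q^3).\qquad∎$$

Take $q=TR$ and $a^2=P^{d,q}$, so that $\|a\|=1$. The definitions give $A_{j+1}(n)\ge A_j(n+1)$ for $n\ge3$, with equality at $n=3$. Since $q^3\le2^{2^{O(d)}}$, we have $q^3\le A_2(d+3)\le A_{d+2}(3)$. The dimension of $a$ is therefore at most

$$A_{d+1}(A_{d+2}(3))=A_{d+3}(3)<k.$$

The unit in Theorem 2 is $f(x)=\operatorname{sign}(a\cdot x)$, with weight zero on the remaining inputs.

#### A.2.7. From flux to fidelity

Return to uniform inputs and $\pm1$ values. Let $\mathrm{Inf}_i(g)$ be the probability that input $i$ is pivotal for $g$.

**Lemma 8.** *Let $a\ge0$ be a unit vector, and let $\tau=\max a_i$. Every Boolean function $g$ satisfies*

$$\mathbb E[g\operatorname{sign}(a\cdot x)]\le C\Big(\tau+\sum_ia_i\,\mathrm{Inf}_i(g)\Big).$$

*Proof.* Let $F$ be $a\cdot x/\tau$ truncated to $[-1,1]$. Then $\mathbb EF=0$, and the Berry–Esseen theorem gives $\mathbb E|F-\operatorname{sign}(a\cdot x)|\le C\tau$.

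Let $D_i$ denote half the difference between the values at $x_i=1$ and $x_i=-1$. Given $x$, let $y^{(s)}$ have independent $\pm1$ coordinates with means $sx_i$. Expanding in Fourier characters gives

$$\mathbb E[gF]=\int_0^1\sum_i\mathbb E\big[D_ig(x)\,D_iF(y^{(s)})\big]\,ds.$$

We have $0\le D_iF(y)\le(a_i/\tau)\mathbf 1\{|a\cdot y|\le3\tau\}$. Given $x$, the sum $a\cdot y^{(s)}$ has variance $1-s^2$. The Berry–Esseen theorem therefore gives

$$\mathbb E[D_iF(y^{(s)})\mid x]\le Ca_i/\sqrt{1-s^2}.$$

Now use $\mathbb E|D_ig|=\mathrm{Inf}_i(g)$ and integrate. ∎

Let $g$ be sign-consistent and read-$r$. Fix the zero-weight inputs to values that maximize its fidelity. This increases neither $r$ nor the depth. If the result is constant, Lemma 8 already suffices. Otherwise, reversing the sense of an input does not change any influence, so we may bound the influences assuming that $g$ has no negations.

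Take all the means to be zero. By (2), Lemma 4(a) and Lemma 6,

$$\frac1{\sqrt{2\pi}}\sum_ia_i\,\mathrm{Inf}_i(g)=\mathrm{Fl}(\mathbf 1,g)\le\sqrt{b_d(g)+\eta\,\mu(g)}+\varepsilon_d\sqrt{\mu(g)}.\tag{12}$$

Here $\mu(g)\le r$, and Lemma 7 gives $s_d(g;a^2)\le(1+r)/q\le\eta r$. Also $\max a_i\le\sqrt\eta$. Thus (11), (12) and Lemma 8 give

$$\mathbb E[fg]\le C\sqrt r\,(\theta^d+2^{-d}),$$

and the term $\theta^d$ is absent if the depth is at most $d$. The fidelity is $(1+\mathbb E[fg])/2$, and $d=\alpha(k)-4$. Both assertions of Theorem 2 follow. ∎

### A.3. Theorem 3

Rewrite the formula $g$ with two-input gates, which leaves its number $Z$ of occurrences unchanged. Take $a_i=k^{-1/2}$. Use the parameters of Section A.2.1, but now with $d=\lfloor c_1\log\log k\rfloor$. Choose the constant $c_1>0$ small enough that $T^d\le\sqrt k$.

For two-input gates, the family $\mathcal S$ in the proof of Lemma 6 has at most $2KB+B\le T$ members. Lemma 6 and (11) therefore remain valid if "regular" is redefined to mean "having at most $T$ members". With that definition, $s_d(\,\cdot\,;a^2)\le T^d/k\le k^{-1/2}$.

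At most $Z/R$ inputs occur more than $R$ times. The influences of a monotone function are its linear Fourier coefficients, so their squares sum to at most one. These inputs thus contribute at most $\sqrt{Z/(kR)}$ to $\sum a_i\mathrm{Inf}_i(g)$.

Every setting of these inputs leaves a constant or a read-$R$ formula of mass at most $Z/k$. Apply (11) and (12) to each setting and average. This gives

$$\sum_ia_i\,\mathrm{Inf}_i(g)\le C\big(\theta^d\sqrt{Z/k}+k^{-1/4}\big).$$

By Lemma 8, fidelity $0.51$ forces $Z\ge k(\pi/2)^d/C$. This is at least $k(\log k)^c$ for a suitable $c>0$ and large $k$. ∎

## References

Alexander, J. A., & Mozer, M. C. (1999). Template-based procedures for neural network interpretation. *Neural Networks*, 12, 479–498.

Alon, N., & Schieber, B. (1987). *Optimal preprocessing for answering on-line product queries*. Technical report, Tel Aviv University.

Beimel, A., & Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97, 12–18.

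Bellenot, S. F. (1984). The Banach space T and the fast growing hierarchy from logic. *Israel Journal of Mathematics*, 47, 305–313.

Benjamini, I., Kalai, G., & Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90, 5–43.

Bentley, J. L., & Yao, A. C. (1976). An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5, 82–87.

Boppana, R. B. (1989). Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, 5, 27–45.

Chen, X., Oliveira, I. C., & Servedio, R. A. (2017). Addition is exponentially harder than counting for shallow monotone circuits. *Proceedings of STOC*. arXiv:1508.03061.

De, A., Diakonikolas, I., Feldman, V., & Servedio, R. A. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2). arXiv:1206.0985.

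Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II (2nd ed.). Wiley.

Gavinsky, D., Lovett, S., Saks, M., & Srinivasan, S. (2015). A tail bound for read-k families of functions. *Random Structures & Algorithms*, 47, 99–108.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Johnson, W. B., & Naor, A. (2010). The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete & Computational Geometry*, 43, 542–553.

Khrapchenko, V. M. (1971). A method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes*, 10, 474–479.

Odense, S., & d'Avila Garcez, A. (2020). Layerwise knowledge extraction from deep convolutional networks. arXiv:2003.09000.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

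O'Donnell, R., & Servedio, R. A. (2011). The Chow parameters problem. *SIAM Journal on Computing*, 40, 165–199.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 166–187.

Rousseeuw, P. J., & Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association*, 85, 97–104.

Schlumprecht, T. (1991). An arbitrarily distortable Banach space. *Israel Journal of Mathematics*, 76, 81–95.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 180–209.

Towell, G. G., & Shavlik, J. W. (1993). Extracting refined rules from knowledge-based neural networks. *Machine Learning*, 13, 71–101.

Tzafriri, L. (1979). On the type and cotype of Banach spaces. *Israel Journal of Mathematics*, 32, 32–38.
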